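# A Simple Construction of a Small $\varepsilon$-Net for Linear Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rabani and Shpilka constructed an explicit $\varepsilon$-net of size $\mathsf{poly}(n,1/\varepsilon)$ for linear threshold functions on the uniformly weighted cube $\{-1,1\}^n$. We give a short, self-contained proof of their theorem, for all $n$ and all $0<\varepsilon<1$. The net is described by one formula over a finite field. The proof uses no perfect hash families, condensers or expanders, and it has no case analysis. It shows that the convex hull of the net contains the center of mass of every subset of the cube of density at least $\varepsilon$.

## 1 Introduction

Random sampling easily produces small sets that meet every large member of a simple geometric family. Finding such sets deterministically is a basic task in derandomization, and half-spaces in high dimension are among the first families for which one would like to do so.

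Let $\mathcal{B}_n=\{-1,1\}^n$, with the uniform measure. A vector $v\in\mathbb{R}^n$ and a number $\theta\in\mathbb{R}$ determine a linear threshold function (LTF), whose accepting set is
$$A_{v,\theta}=\{x\in\mathcal{B}_n:\langle x,v\rangle\ge\theta\}.$$
An *$\varepsilon$-net for LTFs* is a subset of $\mathcal{B}_n$ that meets every $A_{v,\theta}$ of measure at least $\varepsilon$. We call a construction *explicit* if a deterministic algorithm lists its points in time polynomial in $n$ and in the stated size bound. This paper gives a simpler proof of the main theorem of Rabani and Shpilka [RS10, RS22].

**Theorem 1.1.** *For some absolute constants $a,b>0$, and for all $n\ge1$ and $0<\varepsilon<1$, one can explicitly construct an $\varepsilon$-net $N_\varepsilon\subseteq\mathcal{B}_n$ for LTFs with*
$$|N_\varepsilon|=O(\varepsilon^{-b}\cdot n^a).$$

We obtain it from a statement in which neither thresholds nor probabilities appear.

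**Theorem 1.2.** *For all integers $n,t\ge1$ there is an explicit set $N(n,t)\subseteq\mathcal{B}_n$, of size at most $8(n+1)^{15}2^{168t}$, with the following property. For every $u\in[-1,1]^n$ with $\|u\|_2^2\le t$ and every $v\in\mathbb{R}^n$, some $x\in N(n,t)$ satisfies $\langle x,v\rangle\ge\langle u,v\rangle$.*

Equivalently, the convex hull of $N(n,t)$ contains every point of $[-1,1]^n$ of Euclidean norm at most $\sqrt t$.

Theorem 1.2 gives Theorem 1.1 with $a=15$ and $b=233$. The calculation in [RS22] allows any $a>5/2$. An optional extra step, in section 4.1, allows any $a>2$ at the price of a larger $b$.

Rabani and Shpilka also treat covering codes and spherical caps. For completeness we include short proofs of the following versions of those results. They rest on known ideas and are not used for Theorem 1.1.

**Proposition 1.3.** *For every $c>0$ and all sufficiently large $n$, there is an explicit set $C\subseteq\mathcal{B}_n$ of size $O(n^{2+24c})$ such that every point of $\mathcal{B}_n$ is within Hamming distance $\frac n2-\sqrt{cn\log n}$ of $C$.*

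**Proposition 1.4.** *For $e^{-n/6}\le\varepsilon<1$ there is an explicit subset of the unit sphere $\mathbb{S}^{n-1}$, of size $O(\varepsilon^{-17}n)$, that meets every closed spherical cap of normalized measure at least $\varepsilon$.*

### 1.1 Proof technique

The proof in [RS22] hashes the coordinates into $O(\log(1/\varepsilon))$ buckets. The hash function must separate the largest entries of $v$ and must also spread out the remaining weight. A suitable family is built from a lossless condenser followed by two-level perfect hashing. The buckets are then filled with strings of bounded independence, chosen along an expander walk, and the analysis splits into cases according to how quickly the entries of $v$ decay. We keep the buckets and the fourth moment method, and make three changes.

First, we aim at the center of mass $u$ of $A_{v,\theta}$. It satisfies $\langle u,v\rangle\ge\theta$ and $\|u\|_2^2\le2\ln(1/\varepsilon)$. We call a coordinate heavy when $|u_i|$ exceeds a fixed constant, so there are $O(\log(1/\varepsilon))$ heavy coordinates. This definition replaces the case analysis.

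Second, we let heavy coordinates collide. Our points have the form $x_i=\sigma(h(i))\,y_i$, where $h$ is a hash function, $y$ is a small-bias string, and $\sigma$ gives a sign to each bucket. We *condition* $y$ to agree in sign with $v$ on all heavy coordinates, and its other coordinates remain 4-wise independent. The buckets that contain heavy coordinates are left unflipped. Any other coordinate has probability at least $1/2$ of lying in a bucket on which $u$ is small. That is all we ask of $h$, and ordinary universal hashing provides it.

Third, all buckets share one string $y$. On a bucket where $u$ is small we choose the sign that makes the contribution to $\langle x,v\rangle$ nonnegative. The expected contributions add up regardless of the dependence between buckets, so no expander is needed.

*Organization.* Section 2 proves four short lemmas. Section 3 illustrates the third idea on covering codes. Section 4 proves Theorems 1.1 and 1.2, using only those four lemmas. Section 5 deals with caps.

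### 1.2 Related works

The closest work is [RS10], together with its corrigendum [RS22], which repairs the hashing lemma. We know of no other proof of Theorem 1.1 for the whole range of $\varepsilon$. Bhaskara, Desai and Srinivasan [BDS13] obtained polynomial-size hitting sets for combinatorial shapes, which include unweighted thresholds. They too use perfect hashing and expander walks. Pseudorandom generators for LTFs give a stronger guarantee than nets. The generators of [MZ13] and [GKM18] have seed lengths $O(\log n+\log^2(1/\varepsilon))$ and $O(\log(n/\varepsilon)(\log\log(n/\varepsilon))^2)$, respectively. These bounds do not give polynomial size when $\varepsilon=1/n$.

Our ingredients are known. The form $\sigma(h(i))y_i$ is that of CountSketch [CCF04]. With small-bias $y$, it is the one-step generator that Gopalan, Kane and Meka [GKM14] iterate to derandomize Chernoff bounds. Our $y$ comes from the powering construction [AGHP92] of small-bias spaces [NN93], and $h$ is universal in the sense of [CW79]. Lemma 2.1 is Berger's fourth moment bound [Ber97], and Lemma 2.4 is the level-1 inequality (see [O'D14, section 5.4]). Signs on buckets and linearity of expectation already appear in the covering code of [RS10]. Splitting into heavy coordinates and blocks measured in $\ell_2$ goes back to Montgomery-Smith's work on Rademacher sums [MS90]. What we contribute is the analysis outlined above, which shows that a single hashing step already yields a net.

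## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $v_B$ for the restriction of a vector $v$ to $B\subseteq[n]$. We put $\operatorname{sign}(0)=1$, and $\log$ is to base 2. The *buckets* of a function $h$ on $[n]$ are the sets $h^{-1}(j)$.

### 2.1 4-wise independent distributions

A family of random signs is *4-wise independent* if any at most four of them are independent and uniform.

**Lemma 2.1** ([Ber97])**.** *If the signs $(y_i)_{i\in B}$ are 4-wise independent, then $\mathbb{E}|\langle y_B,v_B\rangle|\ge\|v_B\|_2/\sqrt3$ for every real vector $v$.*

*Proof.* Let $Z=\langle y_B,v_B\rangle$. Expanding the powers gives $\mathbb{E}Z^2=\|v_B\|_2^2$ and $\mathbb{E}Z^4\le3\|v_B\|_2^4$. Now apply Hölder's inequality in the form $(\mathbb{E}Z^2)^3\le(\mathbb{E}|Z|)^2\,\mathbb{E}Z^4$. □

Let $q$ be a power of 2. We view elements of the field $\mathbb{F}_q$ as bit vectors by fixing a basis over $\mathbb{F}_2$. Let $\chi(z)=(-1)^{z_1}$, where $z_1$ is the first bit of $z$. Then $\chi(z+z')=\chi(z)\chi(z')$, and $\chi$ has mean zero on $\mathbb{F}_q$. The next lemma produces signs that stay 4-wise independent after many of them have been prescribed.

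**Lemma 2.2.** *Let $H\subseteq[n]$ and $q\ge2^{|H|}(n+1)^5$. There is $\alpha\in\mathbb{F}_q$ for which the following hold.*

1. *The powers $\alpha,\alpha^2,\dots,\alpha^n$ are distinct.*
2. *Let $y_i=\chi(\beta\alpha^i)$, with $\beta$ uniform in $\mathbb{F}_q$. For every $s\in\{-1,1\}^H$ the event $y_H=s$ has positive probability, and conditioned on it the signs $(y_i)_{i\notin H}$ are 4-wise independent.*

*Proof.* Consider the nonempty sets $I\subseteq[n]$ with $|I\setminus H|\le4$. There are at most $2^{|H|}(n+1)^4$ of them, and each polynomial $\sum_{i\in I}X^i$ has at most $n$ roots. Hence some $\alpha\in\mathbb{F}_q$ is a root of none of these polynomials. The sets $I$ of size two give the first claim.

For each such $I$, the product $\prod_{i\in I}y_i=\chi\big(\beta\sum_{i\in I}\alpha^i\big)$ has mean zero. Thus, if $J\subseteq[n]\setminus H$ and $|J|\le4$, all nontrivial Fourier coefficients of the distribution of $y_{H\cup J}$ vanish. So $y_{H\cup J}$ is uniform, which gives the second claim. □

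### 2.2 Hash functions

Fix $t\ge1$ and $u\in\mathbb{R}^n$ with $\|u\|_2^2\le t$. The set of *heavy* coordinates is
$$H=\{i: u_i^2>1/24\},\qquad\text{so that}\quad|H|\le24t.$$
Call $B\subseteq[n]$ *light* if $B\cap H=\emptyset$ and $\|u_B\|_2^2\le1/12$.

**Lemma 2.3.** *Let $h$ be a random function on $[n]$, with finitely many outcomes, such that $\Pr[h(i)=h(j)]\le\frac1{48t}$ for all $i\ne j$. For every $v\in\mathbb{R}^n$, some outcome of $h$ satisfies*
$$\sum_{\text{light buckets }B}2\|u_B\|_2\|v_B\|_2\ \ge\ \sum_{i\notin H}|u_iv_i|.\tag{2.1}$$

*Proof.* Fix $i\notin H$. The sum of $u_j^2$ over the other members $j$ of the bucket of $i$ has expectation at most $1/48$. By Markov's inequality, it is at most $1/24$ with probability at least $1/2$. In that event the bucket has no heavy coordinate, and its total weight is at most $1/24+1/24$, so it is light.

Let $L$ be the union of the light buckets. By linearity of expectation, some outcome of $h$ satisfies $2\sum_{i\in L}|u_iv_i|\ge\sum_{i\notin H}|u_iv_i|$. Apply Cauchy–Schwarz within each light bucket. □

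### 2.3 Centers of mass

**Lemma 2.4** (level-1 inequality)**.** *If $A\subseteq\mathcal{B}_n$ has measure at least $\varepsilon>0$, then $u=\mathbb{E}_{x\in A}[x]$ satisfies $\|u\|_2^2\le2\ln(1/\varepsilon)$.*

*Proof.* By Jensen's inequality and the bound $\cosh z\le e^{z^2/2}$,
$$e^{\|u\|_2^2}\le\mathbb{E}_{x\in A}\,e^{\langle x,u\rangle}\le\frac1\varepsilon\,\mathbb{E}_{x\in\mathcal{B}_n}e^{\langle x,u\rangle}=\frac1\varepsilon\prod_{i=1}^n\cosh u_i\le\frac1\varepsilon\,e^{\|u\|_2^2/2}.\qquad\square$$

## 3 Construction of a covering code

We first show the role of the bucket signs in a setting that needs no hashing. The code is essentially that of [RS10]. Here and in section 4.1 we use the standard fact that there is an explicit multiset $Y\subseteq\mathcal{B}_n$ of size $O(n^2)$ whose uniformly random element has 4-wise independent coordinates [AS08, Chapter 16].

*Proof of Proposition 1.3.* Let $m=\lceil24c\log n\rceil$, which is at most $n$ when $n$ is large. Partition $[n]$ into $m$ blocks, each of size at least $n/(2m)$. Let $C$ consist of all points obtained from some $y\in Y$ by negating some of the blocks. Then $|C|\le2^m|Y|=O(n^{2+24c})$.

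Fix $v\in\mathcal{B}_n$. Given $y$, the best choice of signs produces a point $x$ with $\langle x,v\rangle=\sum_B|\langle y_B,v_B\rangle|$, where $B$ runs over the blocks. By Lemma 2.1, the average of this sum over $y\in Y$ is at least $m\sqrt{n/(6m)}=\sqrt{nm/6}$. Hence the Hamming distance $(n-\langle x,v\rangle)/2$ is at most $\frac n2-\sqrt{cn\log n}$ for some $x\in C$. □

## 4 The main construction

We now define $N(n,t)$. Let $q$ be the least power of 2 with $q\ge2^{24t}(n+1)^5$, and let $m=2^r$ be the least power of 2 with $m\ge48t$. Note that $m<96t\le q$. Let $\pi:\mathbb{F}_q\to\mathbb{F}_2^r$ return the first $r$ bits of its argument. The set $N(n,t)$ consists of the points $x$ given by
$$\boxed{\,x_i=\sigma\big(\pi(\gamma\alpha^i)\big)\cdot\chi(\beta\alpha^i)\qquad(i=1,\dots,n),\,}$$
where $\alpha,\beta,\gamma$ range over $\mathbb{F}_q$ and $\sigma$ ranges over all functions $\mathbb{F}_2^r\to\{-1,1\}$.

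There are $q^32^m\le8(n+1)^{15}2^{168t}$ choices. To list the points, construct $\mathbb{F}_q$ by exhaustive search for an irreducible polynomial, and then run through all the choices. This takes time $\mathsf{poly}(n,2^t)$ and workspace $O(t+\log n)$.

*Proof of Theorem 1.2.* Fix $u\in[-1,1]^n$ with $\|u\|_2^2\le t$, and fix $v\in\mathbb{R}^n$. Define $H$ and the light sets as in section 2.2. Since $|H|\le24t$, we can fix $\alpha$ as in Lemma 2.2.

Put $h(i)=\pi(\gamma\alpha^i)$. If $\gamma$ is uniform and $i\ne j$, then $\gamma(\alpha^i-\alpha^j)$ is uniform in $\mathbb{F}_q$, so $\Pr[h(i)=h(j)]=1/m\le1/(48t)$. By Lemma 2.3 we can fix $\gamma$ so that (2.1) holds. Let $L$ be the union of the light buckets. It is disjoint from $H$.

Put $y_i=\chi(\beta\alpha^i)$, and draw $\beta$ uniformly, conditioned on $y_i=\operatorname{sign}(v_i)$ for all $i\in H$. By Lemma 2.2 this is possible, and the signs outside $H$ are 4-wise independent.

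Given $\beta$, let $\sigma$ assign the sign of $\langle y_B,v_B\rangle$ to each light bucket $B$, and $+1$ to every other bucket. The resulting point $x\in N(n,t)$ satisfies
$$\langle x,v\rangle=\sum_{i\in H}|v_i|+\sum_{B\text{ light}}|\langle y_B,v_B\rangle|+\sum_{i\notin H\cup L}y_iv_i.$$
The last sum has mean zero. For a light bucket $B$, Lemma 2.1 and the bound $\|u_B\|_2\le1/\sqrt{12}$ give
$$\mathbb{E}|\langle y_B,v_B\rangle|\ge\|v_B\|_2/\sqrt3\ge2\|u_B\|_2\|v_B\|_2.$$
Using (2.1), and then $|u_i|\le1$, we conclude that
$$\mathbb{E}\langle x,v\rangle\ge\sum_{i\in H}|v_i|+\sum_{i\notin H}|u_iv_i|\ge\langle u,v\rangle.$$
So $\langle x,v\rangle\ge\langle u,v\rangle$ for some $\beta$. □

*Proof of Theorem 1.1.* Take $N_\varepsilon=N(n,t)$ with $t=\lceil2\ln(1/\varepsilon)\rceil$. Since $336\ln2<233$, its size is $O(\varepsilon^{-233}n^{15})$.

Suppose that $A_{v,\theta}$ has measure at least $\varepsilon$, and let $u\in[-1,1]^n$ be its center of mass. Then $\langle u,v\rangle\ge\theta$, because every point of $A_{v,\theta}$ satisfies this inequality. Also $\|u\|_2^2\le t$ by Lemma 2.4. Theorem 1.2 gives $x\in N_\varepsilon$ with $\langle x,v\rangle\ge\theta$. □

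### 4.1 The exponent of $n$

The proof of Theorem 1.1 is complete. For readers interested in the value of $a$, we show that a preliminary hashing step brings it arbitrarily close to 2.

**Proposition 4.1.** *For $n\ge2$, Theorem 1.2 also holds with an explicit set of size $n^2(\log n)^{O(1)}2^{O(t)}$. Hence Theorem 1.1 holds for every fixed $a>2$.*

*Proof.* Let $P$ consist of the first $\lceil576t^2\log n\rceil$ primes, and let $n'=\max P=\mathsf{poly}(t\log n)$. For $p\in P$ put $h_p(i)=1+(i\bmod p)\in[n']$. Take all points of the form
$$x_i=y_i\cdot x'_{h_p(i)},\qquad y\in Y,\quad p\in P,\quad x'\in N(n',36t),$$
where $Y$ is as in section 3. Their number is as claimed.

Fix $u$ and $v$, and draw $p$ uniformly from $P$. For $i\ne j$ the integer $|i-j|$ has at most $\log n$ prime divisors, so $i$ and $j$ collide with probability at most $1/(576t^2)$. There are at most $288t^2$ pairs in $H$, so $h_p$ is injective on $H$ with probability at least $1/2$. Conditioning on this event at most doubles each collision probability. Lemma 2.3 therefore gives a prime $p$ for which $h_p$ is injective on $H$ and (2.1) holds.

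Let $B_j=h_p^{-1}(j)$. Set $\lambda_j=1$ if $B_j$ meets $H$, set $\lambda_j=\sqrt{12}\,\|u_{B_j}\|_2$ if $B_j$ is light, and set $\lambda_j=0$ otherwise. Then $\lambda\in[0,1]^{n'}$ and $\|\lambda\|_2^2\le24t+12t=36t$.

Draw $y$ uniformly from $Y$, and put $w_j=\langle y_{B_j},v_{B_j}\rangle$. For $i\in B_j$ we have $\mathbb{E}|w_j|\ge|\mathbb{E}[y_iw_j]|=|v_i|$. Use this bound on the buckets that meet $H$, and Lemma 2.1 on the light buckets. With (2.1) this gives
$$\mathbb{E}\sum_j\lambda_j|w_j|\ge\sum_{i\in H}|v_i|+\sum_{B\text{ light}}2\|u_B\|_2\|v_B\|_2\ge\langle u,v\rangle.$$
Fix $y$ with $\sum_j\lambda_j|w_j|\ge\langle u,v\rangle$. Theorem 1.2, applied to the vectors $(\lambda_j\operatorname{sign}(w_j))_j$ and $w$, gives $x'\in N(n',36t)$ with $\langle x',w\rangle\ge\langle u,v\rangle$. The corresponding point $x$ has $\langle x,v\rangle=\langle x',w\rangle$. □

## 5 Construction of $\varepsilon$-nets for spherical caps

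In [RS10] the net for caps is derived from the net for the cube, for $\varepsilon=\exp(-O(\sqrt n))$. On the sphere one may use sparse vectors, and this allows a direct argument in the manner of Kochol's approximation of the ball by polytopes [Koc94]. We use the standard estimate that, for a unit vector $v$ and $\theta\ge0$, the cap $\{x\in\mathbb{S}^{n-1}:\langle x,v\rangle\ge\theta\}$ has normalized measure at most $e^{-n\theta^2/2}$ [Bal97, Lemma 2.2].

*Proof of Proposition 1.4.* Let $m=\lceil6\ln(1/\varepsilon)\rceil$, so that $1\le m\le n$. Partition $[n]$ into at most $2n/m$ blocks of size at most $m$. Take the points $z/\|z\|_2$, where $z$ is a nonzero integer vector supported on one block and $\|z\|_1\le2m$. There are at most $n2^m\binom{3m}{m}\le n16^m=O(\varepsilon^{-17}n)$ of them.

Consider a cap of measure at least $\varepsilon$, with unit normal $v$ and threshold $\theta$. By the estimate above, $\theta\le\sqrt{2\ln(1/\varepsilon)/n}$. Some block $B$ has $\|v_B\|_2^2\ge m/(2n)$.

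Let $w=\sqrt m\,v_B/\|v_B\|_2$, and round each entry of $w$ to a nearest integer to obtain $z$. Then $\|z\|_1\le\|w\|_1+m/2\le2m$ and $\|z-w\|_2\le\sqrt m/2=\|w\|_2/2$. Hence $z\ne0$, and the angle between $z$ and $w$ is at most $\pi/6$. Extending $z$ by zeros outside $B$, we get
$$\Big\langle\frac z{\|z\|_2},v\Big\rangle\ge\frac{\sqrt3}2\|v_B\|_2\ge\sqrt{\frac{3m}{8n}}\ge\theta.\qquad\square$$
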